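# A Short Proof of Logarithmic Regret and Compensation under Reward Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Shen, Liu and Chen (2020) studied multi-armed bandits in which myopic players are paid to explore and the payments inflate their feedback. Their main result is that UCB, ε-Greedy and Thompson Sampling keep $\mathcal O(\log T)$ regret and compensation. We derive this result from two short counting lemmas, without importing any bandit theorem. For UCB the constants improve. For ε-Greedy we separate what holds with high probability from what holds in expectation. For Thompson Sampling we remove the assumption that the empirical averages stay separated.

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among actions of unknown quality. On a rating platform this role is split. The platform (the principal) wants to discover the best product, while each customer (a player) prefers the product with the best current rating. The principal can pay a player to try something else, but a paid player may leave a more generous rating. Payments then change the ratings, and the ratings determine later payments.

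Liu et al. (2020) call this effect *reward drift* and bound regret and compensation for three policies. They control the drift separately for each policy. They also import a concentration bound for exploration counts, the finite-time analysis of ε-Greedy, and two central lemmas from the analysis of Thompson Sampling.

In this paper the drift is handled once, by a pathwise inequality that bounds regret in terms of compensation for every policy. For UCB and Thompson Sampling, compensation is in turn bounded by a multiple of the square root of the regret, so it only remains to solve a quadratic inequality. For ε-Greedy, compensation is at most the number of exploration rounds.

Our theorems are numbered as in Liu et al. and compare with theirs as follows.

1. **UCB.** We prove their Theorem 1 in full, with smaller constants.
2. **ε-Greedy.** We prove their bounds for their whole parameter range $c\ge 36/\Delta$, the regret bound holding on an event whose probability tends to one. For $c\ge 6/\Delta^2$ no event is needed. For $c=36/\Delta$, an example shows that the event cannot be dropped.
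3. **Thompson Sampling.** We prove logarithmic bounds without their separation constant $\underline\Delta$. Their printed bounds follow when $\underline\Delta\le 1/171$. For larger $\underline\Delta$ we obtain them only up to an absolute factor.

### 1.1 Related Work

Paying for exploration was studied in a Bayesian model by Frazier et al. (2014). Wang and Huang (2018) introduced the present model without drift. We use their observations that a UCB payment is at most the confidence bonus and that a most-pulled arm costs nothing. Their compensation bound for Thompson Sampling concerns a modified algorithm. Chakraborty and Chen (2024) and Chakraborty et al. (2025) extend the drift model to non-stationary and Lipschitz bandits. We know of no simpler treatment of the original theorems.

Feng, Parkes and Xu (2020) bound the regret of the same three policies under a fixed manipulation budget. Lemma 1 is a policy-independent form of that idea, with a random budget. Solving an inequality that has the regret on both sides is the self-bounding technique (Wei and Luo 2018; Zimmert and Seldin 2021). The union bounds for UCB and ε-Greedy follow Auer, Cesa-Bianchi and Fischer (2002). The odds comparison in Lemma 3 is due to Agrawal and Goyal (2017); see also Kveton et al. (2019). Inequality (8) is the usual perturbed-leader comparison (Kalai and Vempala 2005). Every step we borrow is proved below.

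## 2 Model, Notation, and Algorithm

There are $K\ge2$ arms. Arm $i$ has i.i.d. true rewards in $[0,1]$ with mean $\mu_i$, and arm 1 is the unique best arm. Write
$$\Delta_i=\mu_1-\mu_i,\qquad \Delta=\min_{i\ge2}\Delta_i,\qquad H=\sum_{i\ge2}\frac1{\Delta_i}.$$
We draw the true rewards in advance, independently of the policy's randomization, and let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$. Before round $t$, arm $i$ has been pulled $n_i(t)$ times and its average feedback is $\bar\mu_i(t)$.

> **Algorithm 1 (Incentivized MAB).** Pull each arm once, without payment. Then, for $t=K+1,\dots,T$:
> 1. The principal chooses an arm $I_t$. The player prefers $G_t\in\arg\max_i\bar\mu_i(t)$, with ties resolved from the history.
> 2. The principal pays $x_t=\bar\mu_{G_t}(t)-\bar\mu_{I_t}(t)$.
> 3. The player pulls $I_t$ and reports the true reward plus a drift $b_t=f_t(x_t)$.

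The initial pulls, implicit in Liu et al., make the averages well defined. We take $T>K$, so $\log T>1$.

**Assumption 1.** Every $f_t$ is non-decreasing and $l$-Lipschitz, and vanishes at $0$.

We only use the consequence $0\le b_t\le lx_t$, which remains true if the feedback is clipped to $[0,1]$.

The regret is $R=\sum_{t\le T}\Delta_{I_t}$. The compensation is $C=\sum_iC_i$, where $C_i$ is the total paid for pulls of arm $i$. For $K<t\le T$ and $n=n_i(t)$, Assumption 1 gives
$$\hat\mu_{i,n}\le\bar\mu_i(t)\le\hat\mu_{i,n}+\frac{lC_i}{n}. \tag{1}$$

We use two elementary inequalities. By Cauchy–Schwarz,
$$\sum_{i\ge2}\sqrt{n_i(T+1)}\le\sqrt{HR}. \tag{2}$$
For $z\ge0$, since $\alpha\sqrt z\le(\alpha^2+z)/2$,
$$z\le\alpha\sqrt z+\gamma\quad\Longrightarrow\quad z\le\alpha^2+2\gamma. \tag{3}$$

Finally, put
$$N_t=n_{I_t}(t),\qquad a=\sqrt{2\log T},\qquad W=\max_{i\le K,\ n\le T}\sqrt n\,(\hat\mu_{i,n}-\mu_i)^+ .$$
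Hoeffding's inequality and a union bound give $\mathbb EW^2\le a^2$ (Fact 3 in the supplementary material).

## 3 Regret and Compensation Analysis

Both lemmas below hold for every policy and on every sample path.

**Lemma 1.** *Let $\beta>0$, and let $A\ge0$ be possibly random. Call a round $t>K$ with $I_t=i\ne1$ optimistic if*
$$\bar\mu_i(t)+A/\sqrt{n_i(t)}\ge\mu_i+\beta\Delta_i .$$
*Let $U$ be the regret of all other rounds, including the first $K$. Then*
$$R\le U+\frac1\beta\Big(l\sum_{i\ge2}C_i+(A+W)\sqrt{HR}\Big).$$

*Proof.* Suppose arm $i$ has $k\ge1$ optimistic rounds. Before the last of them it has been pulled $n\ge k$ times. Multiplying the defining inequality for that round by $n$ and using (1) gives
$$\beta\Delta_ik\le\beta\Delta_in\le lC_i+(A+W)\sqrt n .$$
Sum over $i$ and apply (2). ∎

**Lemma 2.** *Call a round $t>K$ lagging if $N_t<\max_jn_j(t)$. Then*
$$\sum_{t\text{ lagging}}\frac1{\sqrt{N_t}}\ \le\sum_{t>K:\ I_t\ne1}\frac1{\sqrt{N_t}}\ \le\ 2\sqrt{HR}.$$

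*Proof.* Fix $n\ge1$ and consider the rounds with $N_t=n$. The earliest is not lagging, and at most one has $I_t=1$. So the term $1/\sqrt n$ occurs in the first sum at most as often as in the second. The second inequality follows from $\sum_{n\le m}n^{-1/2}\le2\sqrt m$ and (2). ∎

### 3.1 UCB policy

Here $I_t$ maximizes the index $\bar\mu_i(t)+\sqrt{2\log t/n_i(t)}$.

**Theorem 1.** *Incentivized UCB satisfies*
$$\mathbb ER\le\sum_{i\ge2}\Big(\frac{8(l+1)^2\log T}{\Delta_i}+\frac94\Delta_i\Big),\qquad \mathbb EC\le\sum_{i\ge2}\frac{10(l+1)\log T}{\Delta_i}.$$

*Proof.* The index of $I_t$ is at least $\bar\mu_{G_t}(t)$, so $x_t\le a/\sqrt{N_t}$. In a round that is not lagging, $I_t$ has the largest index and the smallest bonus, so $x_t=0$. By Lemma 2,
$$C\le2a\sqrt{HR}. \tag{4}$$
Lemma 1 with $A=a$ and $\beta=1$ now gives $R\le U+((2l+1)a+W)\sqrt{HR}$. By (3),
$$R\le((2l+1)a+W)^2H+2U. \tag{5}$$

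If a round $t>K$ with $I_t\ne1$ is not optimistic, then every index is below $\mu_1$. By (1), this forces $\hat\mu_{1,n}+\sqrt{2\log t/n}<\mu_1$ for some $n<t$, which has probability at most $t\cdot t^{-4}$ by Hoeffding's inequality. Since $\sum_{t\ge3}t^{-3}\le\frac18$, we get $\mathbb EU\le\frac98\sum_i\Delta_i$.

Taking expectations in (5) and using $\mathbb EW^2\le a^2$ proves the regret bound. In particular $\mathbb ER\le6(l+1)^2a^2H$. Then (4) and Jensen's inequality give $\mathbb EC\le4\sqrt6\,(l+1)H\log T$, and $4\sqrt6<10$. ∎

### 3.2 ε-Greedy policy

With probability $\varepsilon_t=\min(1,cK/t)$ the principal explores a uniformly random arm, and otherwise chooses $G_t$. As in Liu et al., the feedback for this policy is clipped to $[0,1]$.

**Theorem 2.** *Let $c\ge4$ and $B=(\log T+1)\sum_{i\ge2}(3cl+5c^2/\Delta_i)$. Incentivized ε-Greedy satisfies the following.*

*(a) $\mathbb EC\le cK\log T$.*

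*(b) There are events $\mathcal E_T$ with $\Pr(\mathcal E_T)\to1$ as $T\to\infty$ and $\mathbb E[R\,\mathbb I(\mathcal E_T)]\le B$.*

*(c) If $c\ge6/\Delta^2$, then $\mathbb ER\le B$.*

*Proof.* Let $m_i(t)$ count the exploration pulls of arm $i$ before round $t$, and put $m_i=m_i(T+1)$. Then $\mathbb Em_i\le\sum_{K<t\le T}c/t\le c\log T$. Only exploration is paid, and each payment is at most 1. Hence $C_i\le m_i$, which proves (a).

Call a round $t>K$ *bad* if $\hat\mu_{1,n}<\mu_1-\Delta/3$ for some $n>m_1(t)$, and let $D$ count the bad rounds up to $T$. Take $A=0$ and $\beta=2/3$ in Lemma 1. Since $n_1(t)>m_1(t)$, inequality (1) shows that a greedy pull of a suboptimal arm is optimistic unless the round is bad. Thus $U\le\sum_{i\ge2}(1+m_i)+D$, and (3) gives
$$R\le\sum_{i\ge2}\big(2+(2+3l)m_i\big)+\tfrac94W^2H+2D. \tag{6}$$
If $D$ is replaced by $c^2K\log T$, the right side has expectation at most $B$, because $K\le2(K-1)$ and $2c+\frac92+4c^2\le5c^2$.

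For (b), let $\mathcal E_T=\{D\le c^2K\log T\}$. Almost surely $m_1(t)\to\infty$, by the second Borel–Cantelli lemma, and $\hat\mu_{1,n}\to\mu_1$. So there are only finitely many bad rounds in all, and $\Pr(\mathcal E_T)\to1$.

For (c), put $q=1-1/c$, so that $e^{-2\Delta^2/9}\le(1+2\Delta^2/9)^{-1}\le q$. The count $m_1(t)$ is independent of the rewards. By Hoeffding's inequality,
$$\Pr(t\text{ bad})\le\mathbb E\sum_{n>m_1(t)}q^n\le c\,\mathbb Eq^{m_1(t)}=c\prod_{K<s<t}\Big(1-\frac{\varepsilon_s}{cK}\Big)\le c\prod_{cK\le s<t}\frac{s-1}{s}\le\frac{c^2K}{t-1}.$$
Summing gives $\mathbb ED\le c^2K\log T$, and (6) finishes the proof. ∎

### 3.3 Thompson Sampling

Here $I_t$ maximizes
$$\theta_i(t)=\bar\mu_i(t)+\xi_i(t),\qquad \xi_i(t)=\frac{Z_i(t)}{\sqrt{n_i(t)+1}},$$
where the $Z_i(t)$ are independent standard normal variables. We first bound how often all the samples are too low.

**Lemma 3.** *For every $\eta>0$,*
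$$\sum_{K<t\le T}\Pr\big(\max_j\theta_j(t)<\mu_1-\eta\big)\le90/\eta^2 .$$

*Proof.* Put $y=\mu_1-\eta$, and condition on the history before round $t$, including the true rewards so far. Let $p$ and $q$ be the conditional probabilities of the conditionally independent events $\theta_1(t)\ge y$ and $\max_{j\ne1}\theta_j(t)<y$. All samples are below $y$ with probability $(1-p)q$, while arm 1 is pulled with probability at least $pq$.

Let $\Phi$ be the standard normal distribution function, and set
$$\rho(u)=1/\Phi(u)-1,\qquad u_n=\sqrt{n+1}\,(\hat\mu_{1,n}-y).$$
By (1), $(1-p)/p\le\rho(u_{n_1(t)})$. The sum in the lemma is therefore at most
$$\mathbb E\sum_{K<t\le T}\rho(u_{n_1(t)})\,\mathbb I(I_t=1)\le\sum_{n\ge1}\mathbb E\rho(u_n).$$
A short Gaussian computation, given in the supplementary material, shows that
$$\mathbb E\rho(u_n)\le45e^{-\eta\sqrt n}. \tag{7}$$
Finally, $\sum_{n\ge1}e^{-\eta\sqrt n}\le\int_0^\infty e^{-\eta\sqrt s}\,ds=2/\eta^2$. ∎

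**Theorem 3.** *Incentivized Thompson Sampling satisfies*
$$\mathbb ER\le2048(l+1)^2H\log T,\qquad \mathbb EC\le1024(l+1)H\log T.$$
*If, almost surely, every nonzero payment is at least a constant $\delta>0$, then also*
$$\mathbb ER\le\Big(800H+\frac{512\,lK}{\delta}\Big)\log T,\qquad \mathbb EC\le\frac{128K\log T}{\delta}.$$

*Proof.* Let $A=\max_{i,\,t\le T}|Z_i(t)|$, so $\mathbb EA^2\le4a^2$ by Fact 3. We omit the time argument of $\xi$. The choice of $I_t$ gives
$$0\le x_t\le\xi_{I_t}-\xi_{G_t}. \tag{8}$$
Let $M_t$ be the arm of smallest label among those pulled most often before round $t$. The history determines both $G_t$ and $M_t$, so $\mathbb E\xi_{G_t}=0=\mathbb E\xi_{M_t}$. Hence
$$\mathbb Ex_t\le\mathbb E(\xi_{I_t}-\xi_{M_t}).$$
The difference on the right is at most $2A/\sqrt{N_t}$. It vanishes unless $I_t\ne1$ or the round is lagging. Lemma 2 and Cauchy–Schwarz therefore give
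$$\mathbb EC\le8\,\mathbb E\big[A\sqrt{HR}\big]\le16a\sqrt{H\,\mathbb ER}. \tag{9}$$

Apply Lemma 1 with this $A$ and $\beta=1/2$. A round with $I_t=i\ne1$ is optimistic unless $\max_j\theta_j(t)<\mu_1-\Delta_i/2$. By Lemma 3, $\mathbb EU\le\sum_{i\ge2}\Delta_i(1+360/\Delta_i^2)\le361H$. Consequently,
$$\mathbb ER\le361H+2l\,\mathbb EC+6a\sqrt{H\,\mathbb ER}. \tag{10}$$
Substituting (9) and applying (3) yields
$$\mathbb ER\le(32l+6)^2a^2H+722H\le32^2(l+1)^2a^2H.$$
Together with (9), this proves the first pair of bounds.

Now suppose that $x_t=0$ or $x_t\ge\delta$. In the second case $x_t\le2x_t-\delta$, so in both cases (8) gives
$$x_t\le2(\xi_{I_t}-\delta/4)^++2(-\xi_{G_t}-\delta/4)^+.$$
The variable $\xi_{G_t}$ is symmetric and is at most $\xi_{I_t}$. Thus $\mathbb Ex_t\le4\,\mathbb E(\xi_{I_t}-\delta/4)^+$. Summing over the pulls of each arm,
$$\mathbb EC\le4K\,\mathbb E\int_0^\infty\Big(\frac A{\sqrt s}-\frac\delta4\Big)^+ds=\frac{16K\,\mathbb EA^2}{\delta}\le\frac{128K\log T}{\delta}.$$
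By (10) and (3), $\mathbb ER\le36a^2H+722H+4l\,\mathbb EC$, which gives the remaining bound. ∎

### 3.4 Discussion of Results

The upper bound on the drift is used only in Lemma 1. Elsewhere we need only that drift cannot lower the average of arm 1. Lemma 2 removes the separate estimate of the payments for arm 1. We now compare our bounds with the printed statements of Liu et al.

**UCB.** Their regret bound has $(K-1)\pi^2/3$ in place of our $9/4$. Their compensation bound is $16(l+1)H\log T$ plus two positive terms. Theorem 1 implies both.

**ε-Greedy.** For $c\ge36/\Delta$ they assert, "with a high probability", the compensation bound $\max(l,1)(c+\sqrt{3c})K\log T$ and the expected regret bound
$$(\log T+1)\sum_{i\ge2}\Big(1.5c+3(c+\sqrt{3c})l+\frac{18c^2}{\Delta_i^2}\Big)+c(K-1)\Big(K+\frac{\pi^2}6\Big).$$
Theorem 2(a) implies the first. The second is at least $(1+\sqrt{3/c})B$. It therefore bounds $\mathbb E[R\,\mathbb I(\mathcal E_T)]$ for all $T$ and $\mathbb E[R\mid\mathcal E_T]$ for all large $T$. When $c\ge6/\Delta^2$ it bounds $\mathbb ER$. Example 1 shows that it does not bound $\mathbb ER$ throughout their range.

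**Thompson Sampling.** They assume that any two unequal averages differ by at least a constant $\underline\Delta$. Their compensation bound is $2\max(l,1)K\log T/\underline\Delta^2$, and their regret bound is
$$\sum_{i\ge2}\Big((4e^{11}+21)P_i+\frac5{\Delta_i^2}+Q_i+\frac{\pi^2}6\Big),$$
where $P_i=18\log(T\Delta_i^2)/\Delta_i^2$ and $Q_i$ is an explicit quantity that is at least $6l\log T/(\Delta_i\underline\Delta^2)$. We read $P_i$ as its positive part, since otherwise the bound can be negative.

Theorem 3 with $\delta=\underline\Delta$ implies both bounds whenever $\underline\Delta\le1/171$; the arithmetic is in the supplementary material. A separation constant remains valid when it is decreased, so their statement always holds with $\min(\underline\Delta,1/171)$.

For larger $\underline\Delta$ our bounds are at most 171 times theirs, and we do not prove their numerical constants. Their own derivation of these constants has a gap. The proof of their Lemma 1 treats the variance $\frac1{n_i+1}+\frac1{n_j+1}$ as being at most $\frac1{n_i+1}$.

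## 4 Examples

**Example 1 (the event in Theorem 2(b) is needed).** Take two arms and no drift. Arm 1 is Bernoulli$(1/2)$ and arm 2 always returns $1/2-\Delta$, with $\Delta=10^{-3}$ and $c=36/\Delta$. Put $m=\lceil2c\log T\rceil+1$, and let $F$ be the event that $\hat\mu_{1,n}<1/2-\Delta$ for all $n\le m$.

A finite sequence with negative sum has a cyclic shift all of whose partial sums are negative: start just after the last maximum of the partial sums, counting the empty sum. This is the classical cycle lemma argument. Hence
$$\Pr(F)\ge\frac1m\Pr(\hat\mu_{1,m}<1/2-\Delta)\ge e^{-4\Delta^2m-o(m)}=T^{-0.288-o(1)}.$$
The second inequality uses Stirling's formula and the relative entropy bound $\mathrm{kl}(1/2-\Delta,1/2)\le4\Delta^2$.

By Markov's inequality, arm 1 is explored fewer than $m$ times with probability at least $1/2$, independently of $F$. On both events, arm 1 is never the greedy choice and is pulled at most $m$ times. So $\mathbb ER\ge\frac12\Delta(T-m)\Pr(F)\ge T^{0.7}$ for large $T$.

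**Example 2 (separation is restrictive).** Run Thompson Sampling with $T\ge K+2$, where arms 1 and 2 are Bernoulli with means in $(0,1)$. With positive probability both first return 1, and arm 1 is then pulled in rounds $K+1,\dots,T-1$, returning 1 every time but the last. No payment occurs in these rounds, and $\bar\mu_2(T)-\bar\mu_1(T)=1/(T-K)$.

Thus $\underline\Delta\le1/(T-K)$, and the compensation bound of Liu et al. is at least $2K(T-K)^2\log T$. The first pair of bounds in Theorem 3 remains logarithmic.

## 5 Conclusion

One pathwise inequality accounts for reward drift under all three policies. Combined with a bound on the payments, it reduces each theorem to estimating how often the best arm is undervalued, which upward drift cannot make worse. The proofs use only $0\le b_t\le lx_t$, so they also cover drift that is non-monotone or depends on the history. Downward drift on the best arm is not covered.

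## References

- Agrawal, S., and Goyal, N. 2017. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM* 64(5).
- Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.
- Chakraborty, S., and Chen, L. 2024. Incentivized exploration of non-stationary stochastic bandits. arXiv:2403.10819.
- Chakraborty, S.; Rege, A. K.; Monteleoni, C.; and Chen, L. 2025. Incentivized Lipschitz bandits. arXiv:2508.19466.
- Feng, Z.; Parkes, D. C.; and Xu, H. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*. arXiv:1906.01528.
- Frazier, P.; Kempe, D.; Kleinberg, J.; and Kleinberg, R. 2014. Incentivizing exploration. *ACM EC*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.
- Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71:291–307.
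- Kveton, B.; Szepesvári, C.; Vaswani, S.; Wen, Z.; Ghavamzadeh, M.; and Lattimore, T. 2019. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*. arXiv:1811.05154.
- Liu, Z.; Wang, H.; Shen, F.; Liu, K.; and Chen, L. 2020. Incentivized exploration for multi-armed bandits under reward drift. *AAAI*. arXiv:1911.05142.
- Wang, S., and Huang, L. 2018. Multi-armed bandits with compensation. *NeurIPS*. arXiv:1811.01715.
- Wei, C.-Y., and Luo, H. 2018. More adaptive algorithms for adversarial bandits. *COLT*.
- Zimmert, J., and Seldin, Y. 2021. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research* 22.

## Supplementary Material

**Fact 1 (Hoeffding 1963).** For fixed $i$ and $n$ and any $s\ge0$, each of $\Pr(\hat\mu_{i,n}-\mu_i\ge s)$ and $\Pr(\mu_i-\hat\mu_{i,n}\ge s)$ is at most $e^{-2ns^2}$.

**Fact 2 (Gaussian tail).** For a standard normal $Z$ and $u\ge0$, $\Pr(|Z|>u)=2\Phi(-u)\le e^{-u^2/2}$.

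**Fact 3.** We have $\mathbb EW^2\le a^2$ and $\mathbb E\max_{i,\,t\le T}Z_i(t)^2\le4a^2$.

*Proof.* By Facts 1 and 2, each of $2W^2$ and $\frac12\max Z_i(t)^2$ is a maximum of at most $T^2$ nonnegative variables $Y$ with $\Pr(Y>s)\le e^{-s}$. Its mean is therefore at most $\int_0^\infty\min(1,T^2e^{-s})\,ds=2\log T+1\le2a^2$. ∎

**Details of inequality (7).** For $u\ge0$, Fact 2 gives $\rho(u)\le2\Phi(-u)\le e^{1/2-u}$. For $u<0$, integrating the normal density over $[u-1,u]$ gives $\Phi(u)\ge e^{-(u-1)^2/2}/\sqrt{2\pi}$. In both cases,
$$\rho(u)\le\sqrt{2\pi e}\,\exp\big(-u+\tfrac12\min(u,0)^2\big).$$
Let $V=\sqrt{n+1}\,(\mu_1-\hat\mu_{1,n})^+$, so that $u_n\ge\eta\sqrt n-V$. By Fact 1, $\Pr(V>v)\le e^{-2nv^2/(n+1)}\le e^{-v^2}$, and hence $\mathbb Ee^{3V^2/4}\le4$. Using $V\le1+V^2/4$,
$$\mathbb E\rho(u_n)\le\sqrt{2\pi e}\,e^{-\eta\sqrt n}\,\mathbb Ee^{V+V^2/2}\le4e\sqrt{2\pi e}\,e^{-\eta\sqrt n}\le45e^{-\eta\sqrt n}.$$

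**Details of the Thompson Sampling comparison.** Let $\delta=\underline\Delta\le1/171$. The compensation bound of Liu et al. follows from $128/\delta\le2/\delta^2$.

If $T\Delta^2<2$, their regret bound holds because $R\le T<5/\Delta^2$. Otherwise $T\Delta_i^2\ge2$ for all $i\ge2$, and
$$\log T\le\log(T\Delta_i^2)+\frac1{\Delta_i}\le\frac{3\log(T\Delta_i^2)}{\Delta_i}.$$
This gives $800H\log T\le134\sum_{i\ge2}P_i$. Also,
$$\frac{512\,lK\log T}{\delta}\le\frac{6\,l(K-1)\log T}{\delta^2}\le\sum_{i\ge2}Q_i.$$
Adding the two estimates gives their regret bound.

In general $\underline\Delta\le1$, because the initial averages lie in $[0,1]$ and are not almost surely equal. The same computation therefore gives both bounds within a factor of 171 for every $\underline\Delta$.
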